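\documentclass[journal, final]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Matrix Infinitely Divisible Series: A Proof of the Tail Inequality by the Three-Lines Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the tail inequality of Zhang, Gao, Hsieh, Hang and Tao for the largest eigenvalue of $\sum_k\xi_k{\bf A}_k$, where the ${\bf A}_k$ are fixed self-adjoint matrices and the $\xi_k$ are independent infinitely divisible (i.d.) random variables. We condition on the tail event and apply Hadamard's three-lines theorem once, to a scalar function. Neither Lieb's concavity theorem nor the Golden--Thompson inequality is used, and no matrix analysis beyond the spectral theorem is needed. The exponent, the dimensional factor and the range of deviations are those of the original result. We also show that the original hypothesis $\lmax({\bf A}_k)\leq1$ is sufficient exactly when the L\'evy measure vanishes on the negative half-line. For these distributions we prove the theorem as stated, and for all others we prove it with the hypothesis corrected to $\|{\bf A}_k\|\leq1$. Lastly, the same argument gives Tropp's matrix Bennett inequality for general independent sums.
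\end{abstract}

\begin{IEEEkeywords}
Random matrix, tail inequality, infinitely divisible distribution, three-lines theorem
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Tail bounds for the extreme eigenvalues of sums of random matrices are a standard tool in information theory, optimization and statistics. The obstacle to proving them is that the matrix exponential does not turn sums into products. Ahlswede and Winter overcame it with the Golden--Thompson inequality \cite{aw}. Oliveira refined their method and obtained the correct variance parameter for Gaussian and Rademacher series \cite{oliveira}. Tropp treated general independent sums \cite{tropp12} by means of Lieb's concavity theorem \cite{lieb}, and his recent survey follows the same route \cite{tropp26}. Garg {\it et al.} handled samples from expander walks \cite{glss} with a variant of the multivariate Golden--Thompson inequality of Sutter {\it et al.} \cite{sbt}. Each of these works estimates the trace of the exponential of the sum, and each needs a substantial trace inequality to do so.

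Zhang {\it et al.} \cite{zhang} considered the series $\sum_k\xi_k{\bf A}_k$ with infinitely divisible (i.d.) coefficients. Their main theorem \cite[Theorem 3.1]{zhang} is a matrix counterpart of Houdr\'e's deviation inequality \cite{houdre}, and their other tail bounds are derived from it. Its proof has two nontrivial inputs. A covariance representation for i.d. distributions \cite{hps} is used to bound the moment-generating function (mgf) of one summand. The summands are then combined by Tropp's master bound \cite[Theorem 3.6]{tropp12}, and hence by Lieb's theorem. In this work, we show that neither input is needed, and that no other trace inequality of this kind has to take the place of Lieb's.

\subsection{Overview of the Main Results}

This paper makes three contributions: 1) a short and self-contained proof of \cite[Theorem 3.1]{zhang}; 2) a necessary correction to the hypothesis of that theorem; and 3) an extension of the argument to general independent sums.

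The idea of the proof is as follows. Let ${\bf Y}_1,\cdots,{\bf Y}_K$ be independent $d\times d$ self-adjoint matrices with $\E\e^{{\bf Y}_k}\preceq{\bf I}$. Suppose that, on an event $\mathcal{E}$ of probability $p$, a random unit vector ${\bf v}$ satisfies ${\bf v}^*(\sum_k{\bf Y}_k){\bf v}>r$. Consider
\begin{equation*}
F(z)=\E\big\{{\bf v}^*\e^{z{\bf Y}_1/2}\cdots\e^{z{\bf Y}_K/2}{\bf v}\,\big|\,\mathcal{E}\big\}.
\end{equation*}
Unitarity gives $|F|\leq1$ on the line $\re z=0$, and independence gives $|F|^2\leq d/p$ on the line $\re z=1$. Since $F(0)=1$ and $F'(0)\geq r/2$, the three-lines theorem forces $p\leq d\e^{-r}$. The sum enters only as the derivative of a product at the origin, where the order of the factors does not matter.

Several ingredients are borrowed. The holomorphic product of exponentials, which is unitary on the imaginary axis, is the one used in \cite{sbt,glss}. Subtracting a multiple of ${\bf A}_k^2$ from the $k$-th summand is Oliveira's device \cite{oliveira}. Differentiating an interpolation inequality at an endpoint goes back at least to Hirschman \cite{hirschman}, and conditioning on the event to be estimated is familiar from Marton's work \cite{marton}. The scalar estimates are the usual ones behind Bennett's inequality ({\it cf.} \cite{houdre,tropp12,zhang}). The step that we have not seen elsewhere is to average over the tail event {\it before} interpolating. It reduces the problem to one scalar function with uniform bounds on both lines.

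Section \ref{sec:prelim} collects the facts we need on i.d. distributions. Section \ref{sec:main} states the main results and compares the proof with earlier ones. Section \ref{sec:app} treats general independent sums, and Section \ref{sec:con} concludes. The appendices recall the three-lines theorem (part \ref{app:three}) and contain the proofs (part \ref{app:proof}).

\section{Preliminaries on Infinitely Divisible Distributions}\label{sec:prelim}

In this section, we recall the formula for the mgf of an i.d. random variable and state its consequence for a single summand.

\subsection{Infinitely Divisible Distributions}

An i.d. distribution on $\mathbb{R}$ is described by its L\'evy--Khintchine triplet $(b,\sigma^2,\nu)$, where the L\'evy measure $\nu$ satisfies $\nu(\{0\})=0$ and $\int\min\{u^2,1\}\nu(du)<\infty$. The only fact we use about such distributions is the L\'evy--Khintchine formula at real arguments.

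\begin{theorem}[{\cite[Theorem 25.17]{sato}}]\label{thm:lk}
Let $\xi$ be i.d. with the triplet $(b,\sigma^2,\nu)$, and let $s\in\mathbb{R}$. Then $\E\e^{s\xi}<\infty$ if and only if $\int_{|u|\geq1}\e^{su}\nu(du)<\infty$, and in this case
\begin{equation*}
\log\E\e^{s\xi}=bs+\frac{\sigma^2s^2}{2}+\int_{\mathbb{R}}\big(\e^{su}-1-su{\bf 1}_{|u|<1}\big)\nu(du).
\end{equation*}
\end{theorem}

Throughout, $\xi$ is centered and not identically zero, and
\begin{equation*}
M:=\sup\{\theta\geq0:\E\e^{\theta|\xi|}<\infty\}>0 .
\end{equation*}
Differentiation at $s=0$ gives $b=-\int_{|u|\geq1}u\,\nu(du)$. Therefore, with $\varphi(x):=\e^x-1-x$,
\begin{equation}\label{eq:lk}
\log\E\e^{s\xi}=\frac{\sigma^2s^2}{2}+\int_{\mathbb{R}}\varphi(su)\,\nu(du),\quad s\in\mathbb{R},
\end{equation}
where the two sides are finite or infinite together. Following \cite{zhang}, we put $V:=\int u^2\nu(du)$ and, for $0\leq\theta<M$,
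\begin{align*}
\Phi(\theta)&:=\frac{\sigma^2\theta^2}{2}+\int_{\mathbb{R}}\varphi(\theta|u|)\,\nu(du),\\
\alpha(\theta)&:=\Phi'(\theta)=\sigma^2\theta+\int_{\mathbb{R}}|u|\big(\e^{\theta|u|}-1\big)\nu(du).
\end{align*}
These quantities are finite by Theorem \ref{thm:lk}. The function $\alpha$ is continuous and strictly increasing with $\alpha(0)=0$. It thus has an inverse $\alpha^{-1}$ on $[0,\alpha(M^-))$, where $\alpha(M^-):=\lim_{\theta\uparrow M}\alpha(\theta)$.

\subsection{A Matrix Inequality for a Single Summand}

We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the spectral norm. A self-adjoint matrix ${\bf A}$ is called {\it admissible} if
\begin{equation}\label{eq:adm}
u{\bf A}\preceq|u|\,{\bf I}\quad\mbox{for $\nu$-almost every $u$.}
\end{equation}
This condition holds in each of the following cases:
\begin{itemize}
\item $\|{\bf A}\|\leq1$, with $\nu$ arbitrary;
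\item $\lmax({\bf A})\leq1$ and $\nu((-\infty,0))=0$.
\end{itemize}

\begin{lemma}\label{lem:mgf}
If ${\bf A}$ is admissible and $0<\theta<M$, then
\begin{equation*}
\E\exp\big(\theta\xi{\bf A}-\Phi(\theta){\bf A}^2\big)\preceq{\bf I}.
\end{equation*}
\end{lemma}

This lemma takes the place of \cite[Lemma 2.1]{zhang}. It is read off from \eqref{eq:lk} in Appendix \ref{app:mgf}.

\section{Tail Inequalities for Matrix Infinitely Divisible Series}\label{sec:main}

Let $\xi_1,\cdots,\xi_K$ be independent copies of $\xi$, and let ${\bf A}_1,\cdots,{\bf A}_K$ be fixed $d\times d$ self-adjoint matrices, not all zero.\footnote{If $\xi$ or all the ${\bf A}_k$ vanish, the range of $t$ in Theorem \ref{thm:tail} is empty.} Denote
\begin{equation*}
{\bf X}:=\sum_{k=1}^K\xi_k{\bf A}_k,\qquad\rho:=\lmax\Big(\sum_{k=1}^K{\bf A}_k^2\Big).
\end{equation*}
We first state the tail inequalities, then examine their hypothesis, and finally compare the available proofs.

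\subsection{The Tail Inequalities}

All of the noncommutativity is handled by the following lemma. Its statement is known ({\it cf.} \cite{aw,oliveira}); our contribution is the proof in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
Let ${\bf Y}_1,\cdots,{\bf Y}_K$ be independent random $d\times d$ self-adjoint matrices with $\E\e^{{\bf Y}_k}\preceq{\bf I}$ for every $k$. Then, for any $r\in\mathbb{R}$,
\begin{equation*}
\Prob\Big\{\lmax\Big(\sum_k{\bf Y}_k\Big)>r\Big\}\leq d\,\e^{-r}.
\end{equation*}
\end{lemma}

Lemmas \ref{lem:mgf} and \ref{lem:key} together give the theorem of Zhang {\it et al.}

\begin{theorem}\label{thm:tail}
Let ${\bf A}_1,\cdots,{\bf A}_K$ be admissible. Then, for any $0<t<\rho\alpha(M^-)$,
\begin{equation}\label{eq:tail}
\Prob\{\lmax({\bf X})>t\}\leq d\exp\Big(-\rho\int_0^{t/\rho}\alpha^{-1}(s)\,ds\Big).
\end{equation}
\end{theorem}

The proof appears in Appendix \ref{app:tail}.

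\begin{remark}
The complementary range $t\geq\rho\alpha(M^-)$ is nonempty only if $M<\infty$, because $\alpha(\theta)\geq(\sigma^2+V)\theta$. Letting $\theta\uparrow M$ in \eqref{eq:chernoff} below then gives the bound $d\exp(\rho\Phi(M^-)-Mt)$, which is that of \cite[Remark 3.3]{zhang}.
\end{remark}

The Bennett-type bound of \cite{zhang} also follows with its original constants (Appendix \ref{app:bennett}).

\begin{corollary}\label{cor:bennett}
Let ${\bf A}_1,\cdots,{\bf A}_K$ be admissible, and let $\nu$ be supported in $[-R,R]$ with $R>0$. Put $w:=\rho(\sigma^2+V)$ and $Q(s):=(1+s)\log(1+s)-s$. Then, for any $t>0$,
\begin{equation*}
\Prob\{\lmax({\bf X})>t\}\leq d\exp\Big(-\frac{w}{R^2}\,Q\Big(\frac{Rt}{w}\Big)\Big).
\end{equation*}
\end{corollary}

The Bernstein-type bound results from the classical inequality $Q(s)\geq s^2/(2+2s/3)$.

\subsection{The Hypothesis on the Matrices}

In \cite{zhang}, the inequality \eqref{eq:tail} is asserted for every $\nu$ under the sole assumption $\lmax({\bf A}_k)\leq1$. In that generality it is false. Take $d=K=1$, ${\bf A}_1=-100$, $t=390$ and $\xi=1-N$, where $N$ is Poisson with mean one. Then $\alpha(s)=\e^s-1$ and $\rho=10^4$. The left-hand side of \eqref{eq:tail} is
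\begin{equation*}
\Prob\{N\geq5\}>\frac{1}{120\,\e}>0.003,
\end{equation*}
whereas the right-hand side is
\begin{equation*}
\exp\big(-10^4\,Q(0.039)\big)<\e^{-7.5}<0.0006 .
\end{equation*}
The same failure occurs whenever negative jumps are present, as we show in Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix the distribution of $\xi$. The inequality \eqref{eq:tail} holds for all families with $\lmax({\bf A}_k)\leq1$ and all $0<t<\rho\alpha(M^-)$ if and only if $\nu((-\infty,0))=0$.
\end{proposition}

Hence Theorem \ref{thm:tail} contains the original statement, unchanged, for every distribution for which that statement is true. For every other distribution, it gives the same conclusion when $\|{\bf A}_k\|\leq1$.

\begin{remark}
The gap in \cite{zhang} is in the proof of its Lemma 2.1, where a scalar mgf bound derived for positive arguments is applied at $\lambda\theta$ with $\lambda$ a possibly negative eigenvalue. The self-adjoint dilations used there for rectangular matrices have symmetric spectra, so the two hypotheses coincide for them.
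\end{remark}

\subsection{Comparison with Earlier Proofs}

The use of \eqref{eq:lk} instead of the covariance representation is a routine saving, and it could be made in any proof. The real difference lies in how the summands are combined. The literature offers three ways to obtain Lemma \ref{lem:key}.
\begin{itemize}
\item Tropp's master bound, which is the route taken in \cite{zhang}, rests on Lieb's concavity theorem.
\item Oliveira's argument \cite{oliveira} carries over to i.d. coefficients, and it gives the simplest proof that we can assemble from published methods. It applies Markov's inequality to the trace exponential and then uses the Golden--Thompson inequality $K$ times. The work lies in that inequality. Its usual proof requires the Lie--Trotter formula and the separate inequality $\tr({\bf B}{\bf C})^{2^m}\leq\tr({\bf B}^{2^m}{\bf C}^{2^m})$ for positive semidefinite matrices ({\it cf.} \cite[Section 5]{oliveira}).
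\item The multivariate inequality of \cite{sbt} requires Stein--Hirschman interpolation of Schatten norms, followed by the Lie--Trotter formula.
\end{itemize}
Our proof keeps only the easy step common to these routes, in which the summands are integrated out one at a time. The rest is replaced by the scalar three-lines theorem. The matrix $\exp(\sum_k{\bf Y}_k)$ never appears, so there is no need to compare it with a product.

\section{Application to Sums of Independent Random Matrices}\label{sec:app}

In a matrix series, the summand $\xi_k{\bf A}_k$ commutes with the correction $\Phi(\theta){\bf A}_k^2$. The argument of \cite{oliveira} depends on this fact, and \cite{tropp12} dispenses with it by using Lieb's theorem. Our argument does not depend on it, since the correction can be given a factor of its own in the product (Appendix \ref{app:general}).

\begin{proposition}\label{prop:general}
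Let ${\bf X}_1,\cdots,{\bf X}_K$ be independent random $d\times d$ self-adjoint matrices. Let ${\bf G}_1,\cdots,{\bf G}_K$ be fixed self-adjoint matrices with $\E\e^{{\bf X}_k}\preceq\e^{{\bf G}_k}$. Then, for any $r\in\mathbb{R}$,
\begin{equation*}
\Prob\Big\{\lmax\Big(\sum_k({\bf X}_k-{\bf G}_k)\Big)>r\Big\}\leq d\,\e^{-r}.
\end{equation*}
\end{proposition}

For example, let ${\bf Z}_k$ be independent, centered and self-adjoint, with $\lmax({\bf Z}_k)\leq1$ and $w_0:=\|\sum_k\E{\bf Z}_k^2\|\in(0,\infty)$. For $\theta>0$, the inequality \eqref{eq:phi} below gives
\begin{equation*}
\E\e^{\theta{\bf Z}_k}\preceq{\bf I}+\varphi(\theta)\E{\bf Z}_k^2\preceq\e^{\varphi(\theta)\E{\bf Z}_k^2}.
\end{equation*}
Given $t>0$, take $\theta=\log(1+t/w_0)$ and $r=\theta t-\varphi(\theta)w_0$. The proposition yields
\begin{equation*}
\Prob\Big\{\lmax\Big(\sum_k{\bf Z}_k\Big)>t\Big\}\leq d\,\e^{-w_0Q(t/w_0)},
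\end{equation*}
which is Tropp's matrix Bennett inequality \cite[Theorem 6.1]{tropp12}.

\section{Conclusion}\label{sec:con}

The tail inequality for matrix i.d. series follows from two scalar facts. The L\'evy--Khintchine formula controls each summand, and the three-lines theorem combines the summands. No constant is lost. The hypothesis \eqref{eq:adm} makes the role of the jumps explicit: positive jumps call for an upper bound on the spectrum of ${\bf A}_k$, and negative jumps call for a lower bound. The interpolation step does not use infinite divisibility, and it applies equally to general sums of independent self-adjoint matrices.

\appendices

\section{The Three-Lines Theorem}\label{app:three}

For completeness, we recall Hadamard's theorem in the form we use, with its textbook proof.

\begin{theorem}\label{thm:three}
Let $F:\mathbb{C}\to\mathbb{C}$ be entire and bounded on the strip $0\leq\re z\leq1$. Suppose that $|F|\leq1$ on $\re z=0$ and $|F|\leq C$ on $\re z=1$, where $C>0$. Then $|F(x)|\leq C^x$ for $0\leq x\leq1$.
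\end{theorem}

\begin{IEEEproof}
For $\epsilon>0$, the function $F(z)C^{-z}\e^{\epsilon(z^2-1)}$ has modulus at most one on both lines, and it tends to zero uniformly in the strip as $|\operatorname{Im}z|\to\infty$. By the maximum modulus principle on tall rectangles, its modulus is at most one throughout the strip. Let $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Proofs of the Main Results}\label{app:proof}

The first three subsections form the complete proof of Theorem \ref{thm:tail}. The others prove the supplementary results.

\subsection{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}

\begin{IEEEproof}
Taylor's formula $\varphi(x)=x^2\int_0^1(1-s)\e^{sx}ds$ shows that
\begin{equation}\label{eq:phi}
\varphi(x)\leq\frac{x^2}{y^2}\,\varphi(y)\quad\mbox{whenever $x\leq y$ and $y>0$.}
\end{equation}
Let $a$ be an eigenvalue of ${\bf A}$. By \eqref{eq:adm} and \eqref{eq:phi}, we have $\varphi(\theta au)\leq a^2\varphi(\theta|u|)$ for $\nu$-almost every $u$. So \eqref{eq:lk} gives $\log\E\e^{\theta a\xi}\leq a^2\Phi(\theta)$. In an eigenbasis of ${\bf A}$, the matrix in the lemma is diagonal, with entries $\E\e^{\theta a\xi-a^2\Phi(\theta)}\leq1$.
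\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{IEEEproof}
Let ${\bf S}:=\sum_k{\bf Y}_k$. Fix $n\geq1$, and let $p$ be the probability of the event
\begin{equation*}
\mathcal{E}:=\big\{\lmax({\bf S})>r,\ \max\nolimits_k\|{\bf Y}_k\|\leq n\big\}.
\end{equation*}
Since $n$ is arbitrary, it suffices to prove that $p\leq d\e^{-r}$, and we may assume that $p>0$. On $\mathcal{E}$, choose a unit vector ${\bf v}$ with ${\bf v}^*{\bf S}{\bf v}>r$. To make ${\bf v}$ measurable, take the first such vector in a fixed dense sequence of unit vectors. Define
\begin{align*}
{\bf W}_k(z)&:=\e^{z{\bf Y}_1/2}\cdots\e^{z{\bf Y}_k/2},\qquad{\bf W}_0(z):={\bf I},\\
F(z)&:=\E\big\{{\bf v}^*{\bf W}_K(z){\bf v}\,\big|\,\mathcal{E}\big\}.
\end{align*}
The ${\bf Y}_k$ are bounded on $\mathcal{E}$. Hence $F$ is entire, may be differentiated under the expectation, and is bounded by $\e^{Kn/2}$ on the strip $0\leq\re z\leq1$. By the product rule,
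\begin{equation}\label{eq:origin}
F(0)=1,\qquad F'(0)=\tfrac12\,\E\{{\bf v}^*{\bf S}{\bf v}\,|\,\mathcal{E}\}\geq r/2 .
\end{equation}

If $\re z=0$, then ${\bf W}_K(z)$ is unitary, so $|F(z)|\leq1$.

If $\re z=1$, then ${\bf W}_k{\bf W}_k^*={\bf W}_{k-1}\e^{{\bf Y}_k}{\bf W}_{k-1}^*$. Under the unconditioned probability, ${\bf Y}_k$ is independent of ${\bf W}_{k-1}$, so
\begin{align*}
\E\tr({\bf W}_k{\bf W}_k^*)&=\E\tr\big({\bf W}_{k-1}(\E\e^{{\bf Y}_k}){\bf W}_{k-1}^*\big)\\
&\leq\E\tr({\bf W}_{k-1}{\bf W}_{k-1}^*)\leq\cdots\leq d .
\end{align*}
Every matrix ${\bf W}$ and every unit vector ${\bf v}$ satisfy $|{\bf v}^*{\bf W}{\bf v}|^2\leq\tr({\bf W}{\bf W}^*)$. By the Cauchy--Schwarz inequality, therefore,
\begin{equation*}
|F(z)|^2\leq\E\big\{\tr({\bf W}_K{\bf W}_K^*)\,\big|\,\mathcal{E}\big\}\leq d/p .
\end{equation*}

Theorem \ref{thm:three} now gives $\re F(x)\leq(d/p)^{x/2}$ for $0\leq x\leq1$, with equality at $x=0$. Comparing the right derivatives at $x=0$ and using \eqref{eq:origin}, we obtain $r\leq\log(d/p)$, as required.
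\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}

\begin{IEEEproof}
Let $0<\theta<M$ and ${\bf Y}_k:=\theta\xi_k{\bf A}_k-\Phi(\theta){\bf A}_k^2$. Lemma \ref{lem:mgf} gives $\E\e^{{\bf Y}_k}\preceq{\bf I}$, and $\sum_k{\bf Y}_k\succeq\theta{\bf X}-\rho\Phi(\theta){\bf I}$ because $\Phi(\theta)\geq0$. For any $t>0$, Lemma \ref{lem:key} with $r=\theta t-\rho\Phi(\theta)$ thus yields
\begin{equation}\label{eq:chernoff}
\Prob\{\lmax({\bf X})>t\}\leq d\,\e^{\rho\Phi(\theta)-\theta t}.
\end{equation}
For $t<\rho\alpha(M^-)$, take $\theta=\alpha^{-1}(t/\rho)$. The graph of $\alpha$ cuts the rectangle $[0,\theta]\times[0,t/\rho]$ into two parts, of areas $\Phi(\theta)$ and $\int_0^{t/\rho}\alpha^{-1}(s)ds$. Hence
\begin{equation*}
\theta t-\rho\Phi(\theta)=\rho\int_0^{t/\rho}\alpha^{-1}(s)\,ds,
\end{equation*}
and \eqref{eq:chernoff} becomes \eqref{eq:tail}.
\end{IEEEproof}

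\subsection{Proof of Corollary \ref{cor:bennett}}\label{app:bennett}

\begin{IEEEproof}
Here $M=\infty$ by Theorem \ref{thm:lk}. From \eqref{eq:phi} and $\theta^2/2\leq\varphi(\theta R)/R^2$, we get $\rho\Phi(\theta)\leq w\varphi(\theta R)/R^2$. Insert this into \eqref{eq:chernoff} and take $\theta=R^{-1}\log(1+Rt/w)$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{IEEEproof}
Sufficiency is contained in Theorem \ref{thm:tail}. Conversely, suppose that \eqref{eq:tail} holds for $d=K=1$ and ${\bf A}_1=-L$, for every $L>0$. Fix $x>0$ and take $t=Lx$. Since $\rho=L^2$, this $t$ lies in the permitted range for large $L$, and
\begin{equation*}
\Prob\{-\xi>x\}\leq\exp\Big(-L^2\int_0^{x/L}\alpha^{-1}(s)\,ds\Big).
\end{equation*}
Put $\kappa:=\sigma^2+V>0$. As $\theta\downarrow0$, we have $\alpha(\theta)/\theta\to\kappa$. Letting $L\to\infty$ therefore gives $\Prob\{-\xi>x\}\leq\e^{-x^2/(2\kappa)}$. Consequently, for $s>0$,
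\begin{equation*}
\E\e^{-s\xi}\leq1+s\int_0^\infty\e^{sx-\frac{x^2}{2\kappa}}dx\leq1+s\sqrt{2\pi\kappa}\,\e^{\kappa s^2/2},
\end{equation*}
so $\log\E\e^{-s\xi}=O(s^2)$ as $s\to\infty$. On the other hand, \eqref{eq:lk} shows that, for every $\epsilon>0$,
\begin{equation*}
\log\E\e^{-s\xi}\geq\nu((-\infty,-\epsilon])\,\varphi(s\epsilon).
\end{equation*}
Since $\varphi(s\epsilon)$ grows exponentially in $s$, we must have $\nu((-\infty,-\epsilon])=0$ for every $\epsilon>0$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}

\begin{IEEEproof}
Repeat the proof of Lemma \ref{lem:key} with ${\bf Y}_k:={\bf X}_k-{\bf G}_k$, replacing each factor $\e^{z{\bf Y}_k/2}$ by
\begin{equation*}
{\bf B}_k(z):=\e^{-z{\bf G}_k/2}\,\e^{z{\bf X}_k/2}.
\end{equation*}
These factors are independent and entire, and on $\mathcal{E}$ they are uniformly bounded on every vertical strip of finite width. They satisfy ${\bf B}_k(0)={\bf I}$ and ${\bf B}_k'(0)={\bf Y}_k/2$, and they are unitary when $\re z=0$. When $\re z=1$,
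\begin{equation*}
\E\{{\bf B}_k{\bf B}_k^*\}=\e^{-z{\bf G}_k/2}\big(\E\e^{{\bf X}_k}\big)\e^{-\bar z{\bf G}_k/2}\preceq{\bf I}.
\end{equation*}
No other property of the factors was used.
\end{IEEEproof}

\end{document}
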